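# Random Walks Are a Complete Curriculum: Solving Reversible Planning Domains by Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to learn to plan is to train on problems whose goals are produced by random walks. We determine when success on such problems carries over to other problem distributions in a reversible domain. The answer depends on one quantity, a bottleneck coefficient $\beta$. Any policy that solves walks of length $O(\beta^2\log|W|)$, where $W$ is the set of world states, also solves the target distribution, provided that it is preceded by a random walk. No mixing assumption is needed. Conversely, transfer implies the absence of bottlenecks, and the walk length is optimal up to a constant. We then reduce planning to polynomially many classification problems. The resulting planner finds plans of length $O(\beta\log(\beta|W|))$ for all distributions with coefficient at most $\beta$, without having trained on any of them. Finally, we show that bottlenecks can be removed by learning the walk from unlabeled states. Thus coverage of world states can replace the coverage of state–goal pairs that previous guarantees require.

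## 1. Introduction

An agent that learns to plan needs problems to practice on. The problems it ultimately cares about are rarely suitable, since an untrained policy almost never solves them and so receives no feedback.

Fern, Yoon, and Givan (2006) addressed this difficulty with random walks. Their system, LRW-API, takes $n$ random actions and treats the result as a goal. It learns a policy for such problems by classification, and then increases $n$. The resulting policies did well on several benchmark distributions that they had not been trained on, and poorly on others. The authors asked whether good performance on long random walks ensures good performance on other distributions, and pointed to locked doors as a likely obstruction. Random walks have since become a standard source of training problems for learned puzzle solvers, but to our knowledge the question has had no general answer.

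The usual tool for transferring a guarantee between distributions is *concentrability*, a bound on the ratio between the distribution of situations that a good policy meets and the training distribution. In planning, a situation is a pair of a state and a goal. Even in trivial domains, no one distribution over pairs covers all the targets of interest, and the ratio is exponential.

In this paper we answer the question for reversible domains. Say that a problem distribution has a *bottleneck* if some set of world states separates start from goal far more often than one step of the walk crosses its boundary. We prove three main results.

First, bottlenecks are the only obstruction. A policy for random-walk problems, preceded by a random walk, solves every distribution without a bottleneck (Theorem 2), and every distribution with this transfer property is essentially free of bottlenecks (Theorem 3). The required walk length is sharp. If it is reduced by a constant factor, then $|W|^{\Omega(1)}$ calls to the policy may be needed (Theorem 11).

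Second, random-walk bootstrapping reduces planning to classification. If the learner has small error on each of polynomially many training distributions, then a single planner finds short plans for all bottleneck-free distributions (Theorem 5).

Third, a bottleneck is a property of the walk, and the walk can be learned. It suffices to sample from a distribution that covers the world states used by some family of plans (Theorem 9). For example, isolated snapshots of a demonstrator suffice, with goals, actions and temporal order all removed.

The first result makes no assumption about learning. The other two are reductions, and do not assert that the classification problems are easy in every domain.

Section 2 gives definitions, Section 3 describes the algorithms, and Section 4 analyzes them. Section 5 discusses the choice of walk, and Section 6 gives lower bounds. Sections 7 and 8 cover earlier work and open questions. Proofs are in the Appendix.

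## 2. Problem Setup

A *domain* consists of a finite set $W$ of world states, a finite set $A$ of actions that includes a no-op, and a deterministic simulator $T:W\times A\to W$. We think of $W$ as exponentially large. A *move* is an action that changes the state, and $y$ is a *neighbor* of $x$ if one move leads from $x$ to $y$. The domain is *reversible* if the neighbor relation is symmetric, as it is in the blocks world and in permutation puzzles. We assume reversibility except in Theorem 11(b).

A *problem* is a pair $(s,g)$ of a start state and a goal state. A *target distribution* $D$ is a distribution over problems with $s\ne g$. We write $\|p-q\|=\frac12\sum_x|p(x)-q(x)|$ for total variation distance.

**Walks.** A *walk* is a transition matrix $P$ together with a distribution $\nu$ on $W$, such that $P$ moves only between neighbors and

$$P(x,x)\ge \tfrac12,\qquad \nu(x)P(x,y)=\nu(y)P(y,x).$$

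One example takes the no-op with probability $1/2$ and otherwise moves to a random neighbor, with $\nu$ proportional to the number of neighbors. Another is the *plain walk* $K$, which moves to each neighbor with probability $1/(2|A|)$, with $\nu$ uniform. Section 5 constructs a walk for an arbitrary $\nu$.

The *random-walk distribution* of length $n$ is

$$\mathcal{RW}_n(x,g)=\nu(x)P^n(x,g)=\nu(g)P^n(g,x).$$

It can be sampled by walking from either end.

**Bottlenecks.** For $U\subseteq W$, let $\partial U$ be the set of pairs with exactly one coordinate in $U$. The *bottleneck coefficient* $\beta(D)$ is the least $b\in[0,\infty]$ such that

$$D(\partial U)\le b\cdot\mathcal{RW}_1(\partial U)\quad\text{for all }U\subseteq W. \tag{1}$$

The same definition applies to measures of total mass less than one. Only sets that separate problems of $D$ matter, so $\beta(D)$ can be small when the walk mixes exponentially slowly or $W$ is disconnected. Taking $U=\{x\}$ gives

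$$D(s=x)+D(g=x)\le\beta(D)\,\nu(x). \tag{2}$$

Let $C(D)$ be the least $C$ such that both marginals of $D$ are at most $C\nu$. By (2), $C(D)\le\beta(D)$.

**Simulated Walks.** Sometimes we can only run an approximation $\hat P$ of $P$. Its error is

$$\kappa=\sum_x\nu(x)\,\|\hat P(x,\cdot)-P(x,\cdot)\|.$$

Suppose both chains begin at the same state, drawn from a distribution that is at most $C\nu$. The law of the true walk remains at most $C\nu$ at every step. Hence the chains can be coupled so that

$$\Pr(\text{they differ within $n$ steps})\le Cn\kappa. \tag{3}$$

## 3. Planning from Random Walks

We first explain how to use a random-walk policy on other problems, and then how to learn one.

### 3.1 Scrambling

A random-walk policy need not transfer as it stands. Let $W=\{0,1\}^d$ with $d$ even, let the moves flip single bits, and use the plain walk. For $v\ne0$, let $D_v$ choose $s$ uniformly and set $g=s\oplus v$. Take $v=1^{d/2}0^{d/2}$, and consider the policy that corrects the first wrong bit, except that it does nothing when $x\oplus g=v$. By symmetry it fails on each $\mathcal{RW}_n$ with probability at most $1/\binom{d}{d/2}$. It always fails on $D_v$.

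No other training distribution covers these targets either. The $D_v$ have disjoint supports, so every distribution over pairs gives one of those supports mass at most $1/(2^d-1)$. Yet all of them have $\beta(D_v)=O(d^2)$, by Proposition 7 below.

The remedy is to change how the policy is used. **Scramble**$(\pi,N)$ takes $N$ steps of the walk from the start state, ignoring the goal, and then follows $\pi$.

### 3.2 Bootstrapping

Figure 1 gives our variant of random-walk bootstrapping. Following Bagnell, Kakade, Ng, and Schneider (2003), it keeps a separate deterministic policy $\pi_n:W\times W\to A$ for each number $n$ of remaining steps.

> **Bootstrap**$(N,m)$
>
> **for** $n=1$ to $N$:
> 1. Draw $m$ problems $(x,g)$, each by sampling $g\sim\nu$ and walking $n$ steps from $g$ to $x$.
> 2. For each problem and each action $a$, compute $Q_n(x,g,a)$ by one rollout.
> 3. Let $\pi_n$ be the policy that the learner returns for these examples.
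>
> **Plan**$(s,g)$
> 1. In the simulator, walk $N$ steps from $s$ to a state $z$.
> 2. Simulate $\pi_N,\dots,\pi_1$ on $(z,s)$ and on $(z,g)$.
> 3. If both runs succeed, return the moves of the first run reversed, followed by the moves of the second.

Figure 1: The learning and planning procedures. Bootstrap never sees the target distribution.

**Step 1: Labeling.** Let $c_n(x,g)$ be the number of moves made by running $\pi_n,\dots,\pi_1$ from $x$ with goal $g$, or $\infty$ if the run does not end at $g$. Thus $c_0(x,g)$ is $0$ if $x=g$ and $\infty$ otherwise. Define

$$Q_n(x,g,a)=\mathbf 1[T(x,a)\ne x]+c_{n-1}(T(x,a),g),$$

so that $c_n(x,g)=Q_n(x,g,\pi_n(x,g))$. One rollout computes each value exactly.

**Step 2: Learning.** The learner is asked for a policy that selects an action minimizing $Q_n$. We say that $\pi_n$ *errs* at $(x,g)$ if its action is not a minimizer. Let $\epsilon_n$ be the probability that it errs on a fresh problem from its own training distribution. This is an ordinary classification error and can be estimated on held-out data.

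## 4. Technical Analysis

We begin with transfer, which does not depend on how the policy was obtained. We then analyze Figure 1.

### 4.1 Transfer from Random Walks

Define

$$d_n(x,y)=\|P^n(x,\cdot)-P^n(y,\cdot)\|,\qquad t_n^2=E_{(x,y)\sim\mathcal{RW}_1}\big[d_n(x,y)^2\big].$$

The quantity $t_n$ measures how well the end of a walk reveals which of two adjacent states it started from. Our starting point is a known entropy inequality. It is a version of Theorem 8 of Benjamini, Duminil-Copin, Kozma, and Yadin (2015), and we include a proof for completeness.

**Proposition 1.** *For every walk, $\sum_{n\ge0}t_n^2\le\ln|W|$, and $t_N^2\le(\ln|W|)/N$ for all $N\ge1$.*

This says nothing directly about $D$, whose start and goal may be far apart. The connection is that $d_N$ is a nonnegative combination of cuts, so (1) converts a statement about adjacent states into one about $D$.

**Theorem 2.** *Let $\pi$ be any procedure that fails on $\mathcal{RW}_N$ with probability $\alpha$. For every target distribution $D$, the probability that* **Scramble**$(\pi,N)$ *fails on $D$ is at most*

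$$C(D)\,\alpha+\beta(D)\sqrt{\frac{\ln|W|}{N}}.$$

When starts and goals are each distributed as $\nu$, we have $C(D)=1$, and the failure probability transfers with only an additive loss. If a simulated walk is used both for measuring $\alpha$ and for scrambling, (3) adds at most $2C(D)N\kappa$. The proof does not use what it means to solve $(x,g)$. It therefore also applies when $\pi$ is shown, and must achieve, only the facts of $g$ that involve designated goal predicates.

The next result shows that transfer can hold for no other reason.

**Theorem 3.** *Let $0\le M\le N$, $N\ge1$, $\lambda\ge0$ and $C(D)<\infty$. Suppose that for every deterministic policy $\pi$,* **Scramble**$(\pi,M)$ *fails on $D$ with probability at most $\lambda\alpha(\pi)+\eta$, where $\alpha(\pi)$ is the failure probability of $\pi$ on $\mathcal{RW}_N$. Then deleting problems of total probability at most $4\eta$ from $D$ leaves a measure with bottleneck coefficient at most $2(C(D)+\lambda)N$.*

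Together, Theorems 2 and 3 characterize transfer up to polynomial factors. A union bound gives $\mathcal{RW}_N(\partial U)\le N\,\mathcal{RW}_1(\partial U)$, so random-walk distributions of polynomial length are themselves free of bottlenecks. They are therefore *complete* for this class of distributions: they belong to it, and an efficient planner for them yields an efficient planner for every member.

### 4.2 Learning from Random Walks

We compare Bootstrap with a random path that reaches the goal while passing through exactly the training distributions. The reversed walk is one such path, but it can make order $N$ moves. Canceling the probability that flows in opposite directions along each edge gives a shorter one.

**Proposition 4.** *Let $q_0$ be a distribution on the support of $\nu$, let $q_n=q_0P^n$, and let*

$$p_n=\tfrac12\sum_{x\ne y}\big|q_{n-1}(x)P(x,y)-q_{n-1}(y)P(y,x)\big|.$$

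*There is a random sequence $Y_N,\dots,Y_0$ with $Y_n\sim q_n$, in which consecutive states are equal or are neighbors, and $\Pr(Y_n\ne Y_{n-1})=p_n$. Moreover,*

$$\sum_{n=1}^Np_n\le\sqrt{N\,\mathrm{KL}(q_0\|\nu)/2}.$$

The path is used only in the analysis. It need not be computable or expressible in the policy language. Combining it with the transfer argument gives our main guarantee.

**Theorem 5.** *Let $b\ge1$, $0<\epsilon<1$, and $N=\lceil16\,b^2\epsilon^{-2}\ln|W|\rceil$. Suppose that*

$$\sum_{n=1}^N\epsilon_n\le\frac{\epsilon}{4b}\qquad\text{and}\qquad\kappa\le\frac{\epsilon}{8bN^2}.$$

*Then for every $D$ with $\beta(D)\le b$, with probability at least $1-\epsilon$ over $(s,g)\sim D$ and the walk,* **Plan** *returns a valid plan whose number of moves is at most*

$$8\epsilon^{-1}\sqrt{2N\ln(b|W|)}=O\big(b\,\epsilon^{-2}\ln(b|W|)\big).$$

Suppose that the learner returns policies from a finite language $H$ that do not err on their training examples, and take

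$$m=\left\lceil\frac{4bN}{\epsilon}\ln\frac{N|H|}{\delta}\right\rceil.$$

Conditional on the earlier rounds, a fixed policy with error above $\epsilon/(4bN)$ fits the examples of round $n$ with probability at most $\delta/(N|H|)$. So the error condition of Theorem 5 holds with probability at least $1-\delta$, after $O(mN^2|A|)$ simulator calls.

A consistent policy exists whenever $H$ contains a policy that is greedy for $Q_n$. This is the finite-horizon counterpart of the assumption in Proposition 3 of Fern et al. (2006). That result covers one improvement step. Here the assumption, made at each round, covers the whole process from no initial knowledge to the target distribution, with no dependence on a gap between $Q$-values.

### 4.3 The Number of Stages

LRW-API does not train on every walk length. Once its policy has success ratio above a threshold $\tau$, it jumps to the first length at which the ratio is below $\tau-\delta$, or to the maximum length if there is none. The reported experiments needed only a few jumps. This has a general explanation.

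**Proposition 6.** *For every walk, $\sum_{n\ge0}\|\mathcal{RW}_n-\mathcal{RW}_{n+1}\|\le2\ln|W|$.*

Each jump, except possibly the last, uses more than $\delta$ of this sum. Thus, when walks start from $\nu$ and success ratios are exact, LRW-API raises its walk length at most $1+2\delta^{-1}\ln|W|$ times. This holds for any learner and any maximum length.

## 5. Choosing the Walk

We now bound $\beta$ and show how to obtain a suitable walk. For any distribution $\nu$, the rule of Barker (1965) defines a walk $P_\nu$ with stationary distribution $\nu$. It proposes $y\sim K(x,\cdot)$ and accepts with probability

$$a(x,y)=\frac{\nu(y)}{\nu(x)+\nu(y)},$$

where $0/0$ is read as $1/2$.

Say that $\nu$ *covers* $D$ *with ratio* $\rho$ if the problems of $D$ can be assigned plans, possibly at random, so that the expected number of visits to each world state $x$ is at most $\rho\,\nu(x)$. The expectation includes the draw of the problem. The plans need only exist, and nothing is required of the joint distribution of states and goals.

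**Proposition 7.** *(a) If $\nu$ covers $D$ with ratio $\rho$, then $\beta(D)\le4|A|\rho$ for the walk $P_\nu$.*

*(b) Let $W$ be a group whose actions are right multiplications. Let $s\ne g$ be joined by a plan of $L$ moves, and let $D$ be the law of $(hs,hg)$ for uniform $h\in W$. For the plain walk, $C(D)=1$ and $\beta(D)\le2|A|L$.*

### 5.1 Puzzles

In part (b), an action sequence that solves $(hs,hg)$ also solves $(s,g)$. Theorem 2 therefore gives a worst-case guarantee. Suppose a procedure solves $\mathcal{RW}_N$ with probability $\sigma$, for some $N\ge16|A|^2L^2\sigma^{-2}\ln|W|$. After a random translation and a scramble, it solves *each* problem at distance at most $L$ with probability at least $\sigma/2$. The diameter of the group plays no role.

### 5.2 Walks from State Samples

Suppose that we can sample $\nu$ but cannot evaluate it. Then $P_\nu$ can be simulated by solving one binary classification problem, using the random-threshold idea of Langford and Zadrozny (2005).

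To form an example, draw $x\sim\nu$, $y\sim K(x,\cdot)$, and $\theta$ uniform in $[0,1]$. With equal probability, present $(x,y,\theta)$ with label *stay* or $(y,x,\theta)$ with label *go*. A wrong answer of *go* costs $\theta$, and a wrong answer of *stay* costs $1-\theta$. The *regret* of a classifier is its expected cost minus the least possible expected cost. The learned walk draws a fresh $\theta$ at each step and accepts the proposal when the classifier says *go*.

**Proposition 8.** *(a) If the classifier has regret $r$, the learned walk simulates $P_\nu$ with $\kappa\le4\sqrt r$.*

*(b) Let $I$ be any distribution on $W$, and let $\nu=\frac1M\sum_{n<M}IK^n$. Accepting every proposal with probability $1/2$ simulates $P_\nu$ with $\kappa\le\sqrt{\ln|W|/(8M)}$.*

Part (b) shows that we need not be given a stationary distribution. Any state generator, followed by a random walk of random polynomial length, supplies a walk to which Section 4 applies. Part (a), together with Proposition 7(a) and Theorem 5, gives the following.

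**Theorem 9.** *Suppose we have a simulator for a reversible domain and a sampler for a distribution $\nu$ on world states. Given $\rho\ge1$ and $0<\epsilon<1$, set $b=4|A|\rho$ and take $N$ as in Theorem 5. Learn the walk with regret at most $(\epsilon/(32bN^2))^2$, and run* **Bootstrap** *with each $\epsilon_n\le\epsilon/(4bN)$. Then, for every $D$ that $\nu$ covers with ratio $\rho$,* **Plan** *returns a valid plan of $O(b\,\epsilon^{-2}\ln(b|W|))$ moves with probability at least $1-\epsilon$.*

The number of classification problems, the inverse accuracy required of each, and the cost of generating an example are all polynomial in $\rho$, $|A|$, $\ln|W|$ and $1/\epsilon$.

For example, suppose a demonstrator solves problems from $D$ in at most $L$ moves, and we see one uniformly chosen state from each demonstration. These states cover $D$ with ratio $L+1$. So they suffice for learning to plan, however rarely the plain walk would pass through the domain's locked doors.

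A single walk can also serve all targets that have short plans and comparable marginals.

**Proposition 10.** *For every reversible domain, distribution $I$ on $W$, and $L\ge1$, there is a distribution $\nu$ with the following property. If both marginals of $D$ are at most $C\cdot I$ and every problem of $D$ has a plan of at most $L$ moves, then $\nu$ covers $D$ with ratio $9C(1+L\ln|W|)$.*

This is an existence statement. It does not provide an efficient sampler for $\nu$.

### 5.3 Stochastic Variants

Suppose that during execution an attempted move succeeds with probability at least $p$, slips to another neighbor with probability at most $q<p$, and otherwise has no effect. We plan with the deterministic simulator and keep the plan on a stack. A success pops a move, and a slip pushes the move that undoes it. The stack height decreases by at least $p-q$ per step in expectation. By optional stopping, a plan of $L$ moves is completed in expected time at most $L/(p-q)$.

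## 6. Lower Bounds

One might hope that a cleverer use of the policy than Scramble would need shorter walks, or would work without reversibility. We rule out both possibilities.

A *black-box planner* is a randomized algorithm that may call the simulator and a given policy at any states and goals. It succeeds if it executes a plan from $s$ to $g$ in the simulator. In the theorem below, the domain is random and the planner knows only its distribution. Asymptotics are as $v\to\infty$.

**Theorem 11.** *There is a constant $c>0$ such that the following hold.*

*(a) For all integers $3\le\ell\le v^{1/10}$, there is a random reversible domain with five actions and at most $2v\ell$ states, together with a walk, a target $D$, and a policy $\pi$, such that:*

1. *$\beta(D)\le32\ell$ with probability $1-o(1)$;*
2. *all but $o(1)$ of the problems of $D$ require at least $c\ell\ln v$ moves;*
3. *$\pi$ fails on $\mathcal{RW}_n$ with probability at most $v^{-2}$ for every $n\le c\ell^2\ln v$;*
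4. *every black-box planner making at most $v^{1/3}$ calls succeeds on $D$ with probability $o(1)$.*

*(b) There is a random irreversible domain with $v^2$ states, together with a chain $P$ that has $P(x,x)\ge1/2$ and uniform stationary distribution, a target $D$, and a policy $\pi$, such that the following hold. With probability $1-o(1)$, $\beta(D)\le64$ and every problem of $D$ has a plan of $O(\log v)$ moves. For every $n<v$, $\pi$ fails on $\mathcal{RW}_n(x,g)=\nu(x)P^n(x,g)$ with probability at most $v^{-1/20}$. Conclusion 4 still holds.*

In part (a), $\ln|W|=\Theta(\ln v)$. So for constant $\epsilon$, and over this range of parameters, both the walk length in Theorems 2 and 5 and the plan length in Theorem 5 are optimal up to constant factors.

## 7. Related Work

Natarajan (1989) formalized learning from exercises, with the exercises supplied from outside. Finkelstein and Markovitch (1998) generated them by walking backward from goals, and Fern et al. (2006) combined forward walks with policy iteration. Random walks also drive the solvers of Agostinelli et al. (2019), Takano (2023), and Douglas and Fraser-Taliente (2025). Kong et al. (2026) plan with a model learned from random exploration, and analyze the geometric information in its ideal score. Theorem 2 applies to any solver, however it was trained, once its failure probability on $\mathcal{RW}_N$ is known.

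Our learning procedure is an instance of policy search by dynamic programming (Bagnell et al., 2003). That method and conservative policy iteration (Kakade & Langford, 2002) compete with policies whose occupancy is covered by the training distribution. For goal-conditioned learning, Zhu and Zhang (2023) assume concentrability over state–action–goal triples, and the performance guarantee of Ghosh et al. (2021) assumes small error across the state space. We replace these conditions by coverage of world states alone, which Section 3.1 shows can be exponentially weaker. In exchange we require a simulator and reversibility. Krishnamurthy, Li, and Sekhari (2025) show that closure of the policy class under improvement does not by itself make exploration tractable. Li (2026) shows that, in the reset model, closure cannot in general be weakened to containing an optimal policy.

Several of our tools come from elsewhere. Routing through a random intermediate point is due to Valiant and Brebner (1981). Randomizing an instance also underlies worst-case to average-case reductions in cryptography, where it relies on expansion (Jao, Miller, & Venkatesan, 2005) or on lattice structure (Micciancio & Regev, 2007). The coefficient $\beta$ is the reciprocal of a sparsest-cut value. The decomposition of $\ell_1$ distances into cuts (Linial, London, & Rabinovich, 1995) and the use of paths to bound cuts (Sinclair, 1992) are standard. Proposition 4 is a transport counterpart of the Carne–Varopoulos bound (Carne, 1985), and resembles the passage from a reverse diffusion to its probability flow (Song et al., 2021). Proposition 6 is a close relative of the $2\ln n$ localization bound for electrical flows of Gurel-Gurevich, Nachmias, and Sachdeva (2026). Proposition 10 uses the exponential weighting of McSherry and Talwar (2007).

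## 8. Summary and Future Work

In reversible domains, success on long random walks transfers to exactly those distributions that have no bottleneck, up to polynomial factors and a small fraction of problems. Bootstrapping reduces planning for all of these distributions to classification. When the plain walk has a bottleneck, unlabeled states that cover a family of plans are enough to learn a better walk.

Three limitations remain. First, the learner must be accurate on each improved policy, which is more than asking that the language contain one good policy. Second, our planner is randomized and uses a step counter. We have not proved that LRW-API itself, which keeps a single reactive policy, converges. Third, we handle only noise that can be undone. Theorem 11(b) shows that irreversible domains need a different condition, and it is open what that condition should be.

## Appendix A. Omitted Proofs

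We use Pinsker's inequality, $\mathrm{KL}(p\|q)\ge2\|p-q\|^2$. Sums over $x\ne y$ range over ordered pairs.

**Proof of Proposition 1.** Let $h_n$ be the entropy of $P^n(x,\cdot)$, averaged over $x\sim\nu$. Then $h_0=0$ and $h_n\le\ln|W|$. Put $u(x,y)=\|P^n(y,\cdot)-P^{n+1}(x,\cdot)\|$. Since $P^{n+1}(x,\cdot)=\sum_yP(x,y)P^n(y,\cdot)$ and $\nu$ is stationary,

$$h_{n+1}-h_n=\sum_{x,y}\nu(x)P(x,y)\,\mathrm{KL}\big(P^n(y,\cdot)\,\|\,P^{n+1}(x,\cdot)\big)\ge2\sum_{x,y}\nu(x)P(x,y)u(x,y)^2.$$

The triangle inequality gives $d_n(x,y)^2\le2u(x,x)^2+2u(x,y)^2$. Also $\sum_{y\ne x}P(x,y)\le P(x,x)$. Hence

$$t_n^2\le2\sum_x\nu(x)\Big[P(x,x)u(x,x)^2+\sum_{y\ne x}P(x,y)u(x,y)^2\Big]\le h_{n+1}-h_n.$$

Summing proves the first claim. Applying $P$ cannot increase total variation, so $d_n$ and $t_n$ are nonincreasing in $n$. This gives the second claim. $\square$

**Proof of Theorem 2.** Let $U_{z,\theta}=\{x:P^N(x,z)>\theta\}$. Then

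$$d_N(x,y)=\frac12\sum_z\int_0^1\mathbf 1[(x,y)\in\partial U_{z,\theta}]\,d\theta.$$

Apply (1) to each $U_{z,\theta}$, followed by the Cauchy–Schwarz inequality and Proposition 1. This gives

$$E_D[d_N]\le\beta(D)\,E_{\mathcal{RW}_1}[d_N]\le\beta(D)\sqrt{\ln|W|/N}. \tag{4}$$

Let $f(z,g)\in[0,1]$ be the probability that $\pi$ fails on $(z,g)$. The failure probability of Scramble is at most

$$E_D\sum_zP^N(s,z)f(z,g)\le E_D\sum_zP^N(g,z)f(z,g)+E_D[d_N].$$

The first term on the right depends only on the goal marginal of $D$. It is at most $C(D)\sum_{g,z}\nu(g)P^N(g,z)f(z,g)=C(D)\alpha$. The second term is bounded by (4). $\square$

**Proof of Theorem 3.** Write $e(U)=\mathcal{RW}_1(\partial U)$ and $b=(C(D)+\lambda)N$. Fix $U$. Let $\pi_U$ follow a shortest path to the goal among the paths that never cross between $U$ and its complement, and do nothing if there is no such path.

This policy fails on $\mathcal{RW}_N$ only if the generating walk crosses the cut, so $\alpha(\pi_U)\le Ne(U)$. If $(s,g)\in\partial U$, then either the scramble crosses the cut or $\pi_U$ subsequently fails. Under $D$, the scramble crosses with probability at most $C(D)Me(U)$. Hence

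$$D(\partial U)\le b\,e(U)+\eta\quad\text{for all }U. \tag{5}$$

Start with $D'=D$. While some $U$ has $D'(\partial U)>2b\,e(U)$, delete all pairs in $\partial U$ from $D'$. The support shrinks each time, so the process ends, and then $\beta(D')\le2b$. Let $U_1,\dots,U_k$ be the sets used and let $\mu$ be the deleted mass, so that $\mu\ge2b\sum_ie(U_i)$.

Let $U$ be the symmetric difference of a uniformly random subfamily of the $U_i$. A pair in $\bigcup_i\partial U_i$ lies in $\partial U$ with probability exactly $1/2$, and no other pair ever does. Averaging (5) gives

$$\frac\mu2\le\frac b2\sum_ie(U_i)+\eta\le\frac\mu4+\eta.$$

Thus $\mu\le4\eta$. $\square$

**Proof of Proposition 4.** Fix $n$ and let $J(x,y)=q_{n-1}(y)P(y,x)$. Its first marginal is $q_n$ and its second is $q_{n-1}$. For each unordered pair of distinct states $x,y$, subtract $\min\{J(x,y),J(y,x)\}$ from both of these entries and add it to both $J(x,x)$ and $J(y,y)$. The resulting coupling has the same marginals. Its off-diagonal mass is $p_n$ and lies on pairs of neighbors. Chaining these couplings gives $Y_N,\dots,Y_0$.

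To bound $p_n$, let $J$ be the original coupling and let $J'(x,y)=q_n(x)P(x,y)$. For $y\ne x$,

$$|J(x,y)-J(y,x)|\le|J(x,y)-J'(x,y)|+P(x,y)\,|q_n(x)-q_{n-1}(x)|.$$

Summed over $y\ne x$, the last term is at most $P(x,x)|q_n(x)-q_{n-1}(x)|=|J(x,x)-J'(x,x)|$. Therefore $p_n\le\|J-J'\|$.

By detailed balance, wherever $J$ is positive,

$$\frac{J(x,y)}{J'(x,y)}=\frac{q_{n-1}(y)/\nu(y)}{q_n(x)/\nu(x)}.$$

It follows that

$$2p_n^2\le\mathrm{KL}(J\|J')=\mathrm{KL}(q_{n-1}\|\nu)-\mathrm{KL}(q_n\|\nu).$$

Sum over $n$ and apply the Cauchy–Schwarz inequality. $\square$

**Proof of Theorem 5.** Regard the learned policies as fixed. For $w$ in the support of $\nu$, define

$$\phi(w)=\sum_{n=1}^N\Pr_{x\sim P^n(w,\cdot)}\big[\pi_n\text{ errs at }(x,w)\big].$$

By (3), $E_\nu[\phi]\le\sum_n(\epsilon_n+n\kappa)$.

Apply Proposition 4 with $q_0$ concentrated at $w$, so that $Y_0=w$ and $\mathrm{KL}(q_0\|\nu)=\ln(1/\nu(w))$. With probability at least $1-\phi(w)$, no $\pi_n$ errs at $(Y_n,w)$. Some action leads from $Y_n$ to $Y_{n-1}$, so on this event

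$$c_n(Y_n,w)=\min_aQ_n(Y_n,w,a)\le\mathbf 1[Y_n\ne Y_{n-1}]+c_{n-1}(Y_{n-1},w)$$

for every $n$. Hence $c_N(Y_N,w)$ is at most the number of moves in the sequence $Y$. By Markov's inequality, for any $B>0$,

$$\psi(w):=\Pr_{x\sim P^N(w,\cdot)}[c_N(x,w)>B]\le\phi(w)+\frac1B\sqrt{\frac N2\ln\frac1{\nu(w)}}. \tag{6}$$

Plan returns a valid plan of at most $2B$ moves unless $c_N(z,s)>B$ or $c_N(z,g)>B$. By (2) and (3), replacing $z$ by a sample from $P^N(s,\cdot)$ changes the probability of this event by at most $bN\kappa$. The event therefore has probability at most

$$bN\kappa+E_D[\psi(s)]+E_D[\psi(g)]+E_D[d_N]. \tag{7}$$

By (2), $E_D[\phi(s)+\phi(g)]\le b\,E_\nu[\phi]$. If $\mu$ is either marginal of $D$, then $\nu\ge\mu/b$, and so

$$E_\mu\ln(1/\nu)\le E_\mu\ln(b/\mu)\le\ln(b|W|).$$

Using (4), (6), Jensen's inequality, and $N+\sum_{n\le N}n\le2N^2$, we find that (7) is at most

$$b\sqrt{\frac{\ln|W|}N}+b\sum_n\epsilon_n+2bN^2\kappa+\frac{\sqrt{2N\ln(b|W|)}}B.$$

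With $B=4\epsilon^{-1}\sqrt{2N\ln(b|W|)}$, each term is at most $\epsilon/4$. $\square$

**Proof of Proposition 6.** Write $n=i+j$ with $i=\lfloor n/2\rfloor$. Expanding the product below and using detailed balance gives

$$\mathcal{RW}_n(s,g)-\mathcal{RW}_{n+1}(s,g)=\frac12\sum_{x,y}\nu(x)P(x,y)\big(P^i(x,s)-P^i(y,s)\big)\big(P^j(x,g)-P^j(y,g)\big).$$

Take absolute values and sum over $s$ and $g$. This yields $\|\mathcal{RW}_n-\mathcal{RW}_{n+1}\|\le E_{\mathcal{RW}_1}[d_id_j]\le t_i^2$. Each $i$ arises from two values of $n$, so Proposition 1 completes the proof. $\square$

**Proof of Proposition 7.** Let $F(x,y)$ be the expected number of moves from $x$ to $y$ in the plan for a problem drawn from $D$. A plan for a problem in $\partial U$ contains a move in $\partial U$, so $D(\partial U)\le F(\partial U)$. It is therefore enough to bound $F/\mathcal{RW}_1$ on pairs of neighbors.

In (a), $F(x,y)\le\rho\min\{\nu(x),\nu(y)\}$, while

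$$\mathcal{RW}_1(x,y)=\frac{\nu(x)a(x,y)}{2|A|}\ge\frac{\min\{\nu(x),\nu(y)\}}{4|A|}.$$

In (b), use the same $L$ actions for every $h$. The state before each move is uniform, so $F(x,y)\le L/|W|$, while $\mathcal{RW}_1(x,y)=1/(2|A||W|)$. Both marginals of $D$ are uniform. $\square$

**Proof of Proposition 8.** If the simulated walk accepts with probability $\hat a(x,y)$, then

$$\kappa\le\sum_{x\ne y}\nu(x)K(x,y)\,|\hat a(x,y)-a(x,y)|. \tag{8}$$

(a) Since $K$ is symmetric, the pair $(x,y)$ is presented with probability $\omega(x,y)=K(x,y)(\nu(x)+\nu(y))/2$. Given the pair, the label is *go* with probability $a=a(x,y)$. The expected cost of answering *go* exceeds that of answering *stay* by $\theta(1-a)-(1-\theta)a=\theta-a$. So the optimal answer is *go* exactly when $\theta<a$, and the other answer has regret $|\theta-a|$.

Let $\xi(x,y)$ be the measure of the set of $\theta$ on which the classifier departs from this rule. Then $|\hat a-a|\le\xi$. The integral of $|\theta-a|$ over a set of measure $\xi$ is at least $\xi^2/4$, so $E_\omega[\xi^2]\le4r$. Since $\nu(x)K(x,y)\le2\omega(x,y)$, (8) gives $\kappa\le2E_\omega[\xi]\le4\sqrt r$.

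(b) Put $\hat a=1/2$ in (8), and combine the terms for $(x,y)$ and $(y,x)$. This gives

$$\kappa\le\frac14\sum_{x\ne y}K(x,y)|\nu(x)-\nu(y)|\le\frac1{2M}\sum_{n=1}^Mp_n,$$

where $p_n$ is as in Proposition 4 for the plain walk with $q_0=I$. The divergence of $I$ from the uniform distribution is at most $\ln|W|$, and the bound follows. $\square$

**Proof of Theorem 9.** Proposition 7(a) gives $\beta(D)\le b$ for $P_\nu$. Proposition 8(a) gives $\kappa\le\epsilon/(8bN^2)$. Now apply Theorem 5. $\square$

**Proof of Proposition 10.** Let $\mathrm{dist}$ count the moves in a shortest plan, and let $k_s(z)=e^{-\mathrm{dist}(s,z)/L}/Z_s$ be a probability distribution over $z$. We have $Z_s\ge1$, and the entropy of $k_s$ equals $E_{k_s}[\mathrm{dist}(s,z)]/L+\ln Z_s$. Hence $E_{k_s}[\mathrm{dist}(s,z)]\le L\ln|W|$. If $\mathrm{dist}(s,g)\le L$, the triangle inequality gives $k_s\le e^2k_g$.

Fix a shortest path $\gamma(s,z)$ for each connected pair. Let $G(x)$ be the probability that $\gamma(s,z)$ contains $x$ when $s\sim I$ and $z\sim k_s$. Then $\sum_xG(x)\le1+L\ln|W|$. Take $\nu$ proportional to $G$.

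To solve $(s,g)\sim D$, draw $z\sim k_s$, follow $\gamma(s,z)$, and then follow $\gamma(g,z)$ backward. The expected number of visits to $x$ is at most $C(1+e^2)G(x)\le9C(1+L\ln|W|)\nu(x)$. $\square$

**Proof of Theorem 11.** Let $V=\{1,\dots,v\}$, and let $\sigma_1,\sigma_2$ be independent uniform permutations of $V$. Let $\Gamma$ be the 4-regular multigraph with edges $\{u,\sigma_i(u)\}$. Put $r=\lfloor(\log_4v)/10\rfloor$. We use two published facts.

- For every fixed $\zeta>0$, with probability $1-o(1)$ the second largest adjacency eigenvalue of $\Gamma$ is at most $2\sqrt3+\zeta$ (Friedman, 2008). Since $2\sqrt3<7/2$, with probability $1-o(1)$ every $S\subseteq V$ has at least $|S|(v-|S|)/(2v)$ outgoing edges. We then say that $\Gamma$ *expands*. In that case its diameter is $O(\log v)$.
- Every walk satisfies $P^n(x,y)\le2\sqrt{\nu(y)/\nu(x)}\,\exp(-\mathrm{dist}(x,y)^2/(2n))$ (Carne, 1985).

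*A query bound.* We first give a standard birthday argument. Fix distinct $s,g\in V$, and consider an algorithm that makes $k=o(\sqrt v)$ queries to $\sigma_1^{\pm1},\sigma_2^{\pm1}$. Call a vertex *seen* if it is $s$ or $g$ or has appeared in a query or an answer. Each answer that is not already determined is uniform over at least $v-k$ values. So the probability that any such answer has been seen before is at most $k(2k+2)/(v-k)=o(1)$. Otherwise, every newly revealed edge attaches a new vertex, and no two components of the revealed graph ever merge. Thus the revealed edges connect $s$ to $g$ with probability $o(1)$.

*Part (a).* Replace each edge $\{u,\sigma_i(u)\}$ by a path of $\ell$ edges, with interior states named $(u,i,1),\dots,(u,i,\ell-1)$. At a state of $V$, four actions enter the four incident paths. At an interior state, two of them step forward and backward and the other two do nothing. The walk takes the no-op with probability $1/2$ and otherwise moves to a random neighbor. Let $D$ be uniform on ordered pairs of distinct states of $V$.

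There are $2v\ell$ edges, so each ordered pair of neighbors has $\mathcal{RW}_1$-mass $1/(8v\ell)$. Given $U$, let $S=U\cap V$. Each edge of $\Gamma$ that leaves $S$ contributes at least one edge that leaves $U$. If $\Gamma$ expands, then

$$\mathcal{RW}_1(\partial U)\ge\frac{|S|(v-|S|)}{8v^2\ell},\qquad D(\partial U)=\frac{2|S|(v-|S|)}{v(v-1)}.$$

This proves 1. At most $4\sqrt v$ vertices of $\Gamma$ lie within distance $(\log_4v)/2$ of any given vertex, which proves 2.

Let $\pi$ take the first action that begins a shortest plan if the goal is within $r\ell$ moves, and do nothing otherwise. By Carne's bound, its failure probability on $\mathcal{RW}_n$ is at most $2\sqrt2\,|W|\exp(-r^2\ell^2/(2n))$. For $n\le r^2\ell^2/(10\ln v)$ and large $v$, this is below $v^{-2}$. This proves 3.

A simulator call can be answered with at most one permutation query. A call to $\pi$ can be answered by exploring a ball of radius $r\ell$, which takes $O(4^r)=O(v^{1/10})$ permutation queries. A planner making $v^{1/3}$ calls can therefore be simulated with $o(\sqrt v)$ queries. Executing a plan reveals a path of $\Gamma$ from $s$ to $g$, so the query bound proves 4.

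*Part (b).* Let $W=V\times\mathbb Z_v$, and call the second coordinate the counter. Four *local* actions apply $\sigma_1^{\pm1},\sigma_2^{\pm1}$ to the first coordinate. For each $u\in V$, a *jump* action sets the first coordinate to $u$ and adds one to the counter. The chain takes the no-op with probability $1/2$, each local action with probability $1/16$, and each jump with probability $1/(4v)$. It is doubly stochastic. Let $D$ be uniform on pairs of distinct states with equal counters.

Given $U$, let $S_j\subseteq V$ be its part with counter $j$, and put $\Sigma=\sum_j|S_j|(v-|S_j|)$. If $\Gamma$ expands, the local actions alone give $\mathcal{RW}_1(\partial U)\ge\Sigma/(16v^3)$, while $D(\partial U)=2\Sigma/(v^2(v-1))$. So $\beta(D)\le64$, and local actions solve every problem of $D$ in $O(\log v)$ moves.

If the current and goal counters differ, let $\pi$ jump to the goal's first coordinate. Otherwise let it follow a shortest local plan if there is one of at most $r$ moves, and do nothing if there is not. For $n<v$, this policy solves every problem whose generating walk contains a jump or has at most $r$ local actions. It can fail only if the first $r+1$ actions other than the no-op are all local, which has probability at most $2^{-(r+1)}\le v^{-1/20}$.

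In any plan for a problem of $D$, the number of jumps is a multiple of $v$. A planner with $v^{1/3}$ calls must therefore execute a plan made of local actions. Each call to $\pi$ again costs $O(4^r)$ permutation queries, so the query bound applies. $\square$
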